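# Exponentially thin approximations of full-conformal prediction in an RKHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The full-conformal region of a regularized kernel predictor is defined through infinitely many fits. Razafindrakoto, Celisse and Lacaille (2026a) enclose it using one fit and $O(n^3)$ further operations. For three times differentiable losses, the excess volume, or *thickness*, of their region is $O(\min\{\lambda^{-3}n^{-2},(\lambda n)^{-1}\})$. We show that the same budget gives thickness $e^{-\Omega(n)}$ once $\lambda n$ exceeds an explicit constant, assuming only a Lipschitz first derivative. Thickness $\varepsilon$ costs $O(n^2\log(1/\varepsilon))$ operations, and the factor $n^2$ is necessary for deterministic procedures. We then study a class of analytic losses containing all their examples. Here one fit and an influence expansion of order $m$ give thickness $(C/(\lambda n))^{m+1}$, and a change of variable keeps the convergence geometric for every $\lambda>0$. Without analyticity, the threshold on $\lambda n$ is sharp for approximate-score methods in the worst case. It disappears on average when the outputs have a bounded density.

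**Keywords:** RKHS, conformal prediction, thickness, influence function, analytic continuation

## 1 State of the art

Full-conformal prediction (Vovk et al., 2005) turns a symmetric learning rule into a region that contains a new output with prescribed probability. Testing one candidate output requires one fit. For real outputs, exact computation is therefore available mainly when the fit depends explicitly on the candidate, as for ridge regression, its kernel version and the Lasso (Nouretdinov et al., 2001; Burnaev and Nazarov, 2016; Lei, 2019).

One line of work refits at selected candidates. Ndiaye and Takeuchi (2019) follow an approximate solution path. Ndiaye and Takeuchi (2023) locate the endpoints with $O(\log(1/\varepsilon))$ fits, provided that the region is an interval and an interior point is known.

Another line uses a single fit. Stability bounds give regions containing the full-conformal one (Ndiaye, 2022; Lee and Zhang, 2025). Influence functions give more accurate scores (Martinez et al., 2023; Tailor et al., 2025). Razafindrakoto, Celisse and Lacaille (2026a), abbreviated RCL, combine these ideas and introduce the thickness. Their Theorem 34 is the best thickness bound we know for general smooth losses in an RKHS. Later work treats vector outputs by uniform stability (Razafindrakoto et al., 2026b) or the coverage of other approximations (Bhattacharyya et al., 2026).

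The present work improves both regimes of that theorem. In the table, $m$ is a free integer, the loss is fixed, convex and Lipschitz, and constants are omitted. A *residual* loss depends only on the prediction error.

| Result | Loss | Range | Operations beyond one fit | Thickness |
|---|---|---|---|---|
| RCL | bounded third derivative | $\lambda n$ large | $n^3$ | $\min\{\lambda^{-3}n^{-2},(\lambda n)^{-1}\}$ |
| RCL | same | $\lambda n$ small | $n^3$ | $(\lambda n)^{-1}$ |
| **Theorem 7** | Lipschitz derivative | $\lambda n$ large | $mn^2$ | $(\lambda n)^{-1}e^{-cm}$ |
| Theorem 9 | same, residual; outputs with bounded density | $\lambda n\ge c_0$, any $c_0>0$ | $m^2n^3$ on average | $n2^{-m}$ on average |
| Theorem 12 | examples of RCL | $\lambda n$ large | $n^3$, for $m\le n$ | $(C/(\lambda n))^{m+1}$ |
| Theorem 13 | examples of RCL | $\lambda n\ge c_0$, any $c_0>0$ | $n^3$, for $m\le n$ | $ne^{-cm}$ |

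Section 2 fixes the framework. Section 3 treats smooth losses and contains the main theorem. Section 4 treats analytic losses. Section 5 gives two lower bounds and discusses limitations. Proofs are gathered in the appendices.

## 2 Conformal prediction

This section recalls the setting of RCL and describes how the predictor depends on the candidate output.

### 2.1 Predictor and loss-functions

We observe $(X_1,Y_1),\dots,(X_n,Y_n)\in\mathcal X\times\mathbb R$ and a new input $X_N$, where $N=n+1$. Let $\mathcal H$ be an RKHS with kernel $\kappa_{\mathcal H}$, let $K_x=\kappa_{\mathcal H}(x,\cdot)$, and let $K$ be the $N\times N$ Gram matrix, assumed nonzero. For $\lambda>0$, put $\Lambda=2\lambda N$. The predictor $f_y$ attached to a candidate $y$ minimizes

$$P_y(f)=\sum_{i=1}^n\ell(Y_i,f(X_i))+\ell(y,f(X_N))+\frac\Lambda2\|f\|_{\mathcal H}^2 .$$

This is $N$ times the regularized empirical risk of RCL. Three assumptions are in force throughout.

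**(BdK)** For all $x$, $\kappa_{\mathcal H}(x,x)\le\kappa^2$.

**(Conv)** For all $y$, the function $\ell(y,\cdot)$ is convex and differentiable.

**(LipD)** $|\partial_2\ell(y,u)-\partial_2\ell(y',u')|\le\beta_1|y-y'|+\beta_2|u-u'|$.

The next two are used only where stated.

**(Lip)** $|\partial_2\ell|\le\rho$.

**(Res)** $\ell(y,u)=\varphi(y-u)$. We then write $\psi=\varphi'$ and $\beta=\beta_1=\beta_2$.

Theorem 34 of RCL requires the first four, together with a bounded third derivative. Their examples (Logcosh, pseudo-Huber and smoothed pinball) satisfy all five. So does the Huber loss, which their theorem excludes.

*Notation.* We set

$$\omega=\frac{\kappa^2}{2\lambda N},\qquad \theta_j=\beta_j\omega,\qquad\theta=\beta\omega,\qquad |f|_\infty=\max_{i\le N}|f(X_i)|\le\kappa\|f\|_{\mathcal H}.$$

For vectors, $|\cdot|_\infty$ is the maximum norm. Lebesgue measure is denoted by $\mathcal V$. An *operation* is an exact arithmetic operation, a comparison, or an evaluation of the kernel, of $\ell$, of $\partial_2\ell$ or of an elementary function.

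### 2.2 Full-conformal region and thickness

As in the theorem of RCL, the scores are absolute residuals. Let $\alpha\in[1/N,1)$, since the region is $\mathbb R$ for smaller $\alpha$, and let $k=\lceil(1-\alpha)N\rceil$. Write $Q(f)$ for the $k$-th smallest of the numbers $|Y_i-f(X_i)|$, $i\le n$. It is $1$-Lipschitz for $|\cdot|_\infty$.

The conformal p-value of $y$ exceeds $\alpha$ exactly when the test score is at most $Q(f_y)$. Hence the full-conformal region is

$$\widehat C=\{y:\Gamma(y)\le0\},\qquad \Gamma(y)=|y-f_y(X_N)|-Q(f_y).$$

**Definition 1 (after RCL).** An *enclosure* is a pair of measurable sets with $C^{\rm lo}\subseteq\widehat C\subseteq C^{\rm up}$. Its thickness and its *gap* are

$$\mathrm{THK}=\mathcal V(C^{\rm up}\setminus\widehat C)\ \le\ \Delta=\mathcal V(C^{\rm up}\setminus C^{\rm lo}).$$

For exchangeable data, $C^{\rm up}$ inherits the coverage $1-\alpha$ of $\widehat C$. All our upper bounds concern $\Delta$.

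Define the margin function $M(\varepsilon)=\mathcal V\{y:|\Gamma(y)|\le\varepsilon\}$. If $|\widetilde\Gamma-\Gamma|\le\tau$ on $\mathbb R$, then

$$C^{\rm lo}=\{\widetilde\Gamma\le-\tau\},\quad C^{\rm up}=\{\widetilde\Gamma\le\tau\}\quad\text{form an enclosure with}\quad\Delta\le M(2\tau).\tag{1}$$

This is the approximate-score scheme of Ndiaye (2022) and RCL.

### 2.3 A scalar parametrization

Under (Res), let $g_t$ minimize

$$\sum_{i\le n}\varphi(Y_i-f(X_i))-tf(X_N)+\frac\Lambda2\|f\|_{\mathcal H}^2,$$

and put $u(t)=(g_t(X_i))_{i\le N}$. The scalar $t$ is the dual variable of the test point, which Gibbs et al. (2025) also exploit for quantile losses.

**Lemma 2.**

(a) $|f_y-f_{y'}|_\infty\le\theta_1|y-y'|$. Under (Lip), also $|f_y-f_{y'}|_\infty\le2\rho\omega$.

(b) Under (Res), each $u_i$ is $\omega$-Lipschitz. The map $\mathsf y(r)=r+u_N(\psi(r))$ is a bijection of $\mathbb R$ with difference quotients in $[1,1+\theta]$, and $f_{\mathsf y(r)}=g_{\psi(r)}$.

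(c) Under (Res), with $R_j(r)=Y_j-u_j(\psi(r))$,

$$M(\varepsilon)\le(1+\theta)\sum_{j\le n}\ \sum_{e=\pm1}\mathcal V\{r:|R_j(r)-er|\le\varepsilon\}.$$

Appendix A contains the proof. Part (a) is the stability bound of Bousquet and Elisseeff (2002), in the local form of RCL. By (b), $r$ is the test residual. Under (Lip), every $f_y$ lies on the curve $\{g_t:|t|\le\rho\}$.

## 3 Designing an approximation from a smooth loss-function

This section uses first derivatives only. We identify the endpoints of $\widehat C$ as fixed points, and then update the endpoints and the predictor together.

### 3.1 The endpoints as fixed points

Let $T_\pm(f)=f(X_N)\pm Q(f)$.

**Proposition 3.** The maps $y\mapsto T_\pm(f_y)$ are $2\theta_1$-Lipschitz. Under (Res), if every $u_i\circ\psi$ is $\vartheta$-Lipschitz with $\vartheta\le1$, they are $2\vartheta/(1+\vartheta)$-Lipschitz. Whenever they are $q$-Lipschitz with $q<1$, their fixed points $y_\pm$ satisfy

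$$\widehat C=[y_-,y_+],\qquad M(\varepsilon)\le\frac{4\varepsilon}{1-q}.$$

See Appendix A for the proof. Related monotonicity arguments appear in Lei (2019) for the Lasso, and in RCL for their approximate predictor.

Until the end of Section 3.3 we work under the following condition.

**(Thr)** Either $\lambda N>\kappa^2\beta_1$, and we set $q=2\theta_1$; or (Res) holds with $\lambda N>\kappa^2\beta/2$, and we set $q=2\theta/(1+\theta)$.

In both cases $\theta_1\le q<1$. For residual losses, (Thr) is exactly the first regime of RCL. For other losses, it is the range where the factor $(1-2\theta_1)^{-1}$ in their proof is positive. For a fixed loss and kernel, it holds for large $n$ whenever their bound tends to zero.

### 3.2 Tracking the predictor

Given $y$, write $\ell_i=\ell(Y_i,\cdot)$ for $i\le n$ and $\ell_N=\ell(y,\cdot)$.

**Definition 4.** A *state* $S$ for $y$ is a family of affine functions $L_i(v)=c_i-b_iv$ with $L_i\le\ell_i$, $i\le N$. Its predictor is $f_S=\Lambda^{-1}\sum_ib_iK_{X_i}$, and its slacks are $\gamma_i=\ell_i-L_i$. Two updates are allowed.

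- A *greedy step* chooses $i$ maximizing $\gamma_i(f_S(X_i))$. It replaces $L_i$ by $(1-s)L_i+s\bar L_i$, where $\bar L_i$ is the tangent to $\ell_i$ at $f_S(X_i)$ and $s=1/(1+2\theta_2)$.
- *Relabelling to $y'$* replaces $L_N$ by the tangent to $\ell(y',\cdot)$ at $f_S(X_N)$. The result is a state for $y'$.

Each update changes one coefficient $b_i$. It costs $O(n)$ operations when the values $f_S(X_i)$ are stored. Let $\underline P_S$ be the minimum over $\mathcal H$ of $\sum_iL_i(f(X_i))+\frac\Lambda2\|f\|_{\mathcal H}^2$, and put

$$d=\sqrt{2\omega(\min P_y-\underline P_S)},\qquad\bar d=\Big(2\omega\sum_i\gamma_i(f_S(X_i))\Big)^{1/2}.$$

**Lemma 5.**

(a) $|f_S-f_y|_\infty\le d\le\bar d$.

(b) Performing $p$ greedy steps multiplies $d$ by at most $\exp\big(-p/(4N(1+2\theta_2))\big)$.

(c) After relabelling to $y'$, the new value satisfies $d'\le(3+2\theta_2)d+\theta_1|y-y'|$.

(d) Under (Lip), if $S$ consists of the tangents at the points $f_y(X_i)$, then any relabelling gives $d'\le2\rho\omega$.

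Appendix B.1 contains the proof. Parts (a) and (b) follow the standard analysis of dual coordinate ascent (Shalev-Shwartz and Zhang, 2013), written with minorants as in Mairal (2015) and with gap-based selection as in Dünner et al. (2017). Part (c) allows the work done at one candidate to be reused at the next.

### 3.3 Exponentially small thickness

**Definition 6.** Put

$$\bar q=\frac{1+q}2,\qquad p=\Big\lceil4N(1+2\theta_2)\log\frac{8(3+\theta_2)}{1-q}\Big\rceil .$$

Use one of the following starts for both signs.

1. *From one fit $f_z$, with $z$ arbitrary, under (Lip).* Set $y_0^\pm=T_\pm(f_z)$. Obtain $S_0^\pm$ by relabelling the tangent state at $f_z$ to $y_0^\pm$. Set $B=8\rho\omega/(1-q)$.
2. *Without any fit.* Set $y_0^\pm=0$, and let $S_0^\pm=S$ consist of the tangents at $0$. Set $B=(|f_S(X_N)|+Q(f_S)+4\bar d)/(1-q)$.

For $j=0,\dots,m-1$, set $y_{j+1}^\pm=T_\pm(f_{S_j^\pm})$. Obtain $S_{j+1}^\pm$ by relabelling $S_j^\pm$ to $y_{j+1}^\pm$ and performing $p$ greedy steps. Return

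$$C^{\rm up}=[y_m^--B\bar q^m,\ y_m^++B\bar q^m],\qquad C^{\rm lo}=[y_m^-+B\bar q^m,\ y_m^+-B\bar q^m].$$

**Theorem 7 (Main theorem).** Assume (Thr). For every data set and every $m\ge1$, Definition 6 returns an enclosure with $\Delta\le4B\bar q^m$. Apart from the fit in the first start, it uses

$$O\Big(mn^2(1+\theta_2)\log\frac{2+\theta_2}{1-q}\Big)$$

operations. In particular, under (Lip) and with the first start,

$$\mathrm{THK}\le\frac{16\rho\kappa^2}{(1-q)\lambda(n+1)}\Big(\frac{1+q}2\Big)^m .\tag{2}$$

The proof is in Appendix B.2.

Fix the loss and the kernel, and let $\lambda n\to\infty$, so that $q$ and $\theta_2$ tend to zero. The choice $m=n$ has the $O(n^3)$ cost of the matrix inversion in RCL, and it gives thickness $e^{-\Omega(n)}$. Any polynomial rate, including theirs, costs $O(n^2\log n)$. The second start also removes (Lip) and the need for an exact minimizer.

Compared with Ndiaye and Takeuchi (2023), the interval shape is proved and optimization errors are accounted for. The whole search has the cost that Lemma 5(b) gives for a constant number of fits at the final accuracy.

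The next assumption converts volume into probability.

**(Dens)** The $N$ observations are i.i.d., and $Y$ given $X$ has a density bounded by $\bar p$.

**Corollary 8.** Assume (Thr), (Lip) and (Dens), and suppose that the $N$ scores at $y=Y_N$ are almost surely distinct. With the first start,

$$0\le\mathbb P(Y_N\in C^{\rm up})-(1-\alpha)\le\frac1N+\frac{16\bar p\rho\kappa^2}{(1-q)\lambda N}\,\bar q^m .$$

Indeed, the coverage of $\widehat C$ lies in $[1-\alpha,1-\alpha+1/N]$ (Vovk et al., 2005). As RCL observe, conditioning on the observed data gives $\mathbb P(Y_N\in C^{\rm up}\setminus\widehat C)\le\bar p\,\mathbb E[\mathrm{THK}]$. It remains to apply (2).

### 3.4 Below the threshold

Without (Thr), $\widehat C$ need not be an interval. Assume (Res) and (Lip), and compute one fit $f_z$. By Lemma 2(a), $|T_\pm(f_y)-T_\pm(f_z)|\le4\rho\omega$ for all $y$. Membership in $\widehat C$ is therefore decided outside the two cells $T_\pm(f_z)+[-4\rho\omega,4\rho\omega]$.

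We refine these cells by the usual bisection for Lipschitz level sets (see Bachoc et al., 2021). At level $l=0,\dots,m$, cells have length $s_l=8\rho\omega2^{-l}$. Each cell, with midpoint $y$, is processed as follows.

1. Relabel the tangent state at $f_z$ to $y$, and perform $\lceil4N(1+2\theta)l\log2\rceil$ greedy steps.
2. Compute $\widetilde\Gamma=|y-f_S(X_N)|-Q(f_S)$.
3. Accept the cell if $\widetilde\Gamma<-(1+\theta)s_l$, and reject it if $\widetilde\Gamma>(1+\theta)s_l$. Otherwise, if $l<m$, pass its two halves to the next level.

Let $C^{\rm lo}$ consist of the accepted points, and $C^{\rm up}$ of the points not rejected.

**Theorem 9.** Assume (Res), (Lip) and (Dens), and let $\lambda>0$ be arbitrary. Put $A=4n(1+\theta)^2(1+4\bar p\rho\omega)$. Then

$$\mathbb E\,M(\varepsilon)\le A\varepsilon\qquad\text{for all }\varepsilon>0.\tag{3}$$

For $m\ge1$, the procedure above returns an enclosure with

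$$\mathbb E\,\Delta\le16(1+\theta)A\rho\omega\,2^{-m},$$

and its expected number of operations after the fit is $O((1+\theta)^2An^2m^2)$.

Appendix B.3 contains the proof. For $\lambda\asymp1/n$, the bound of RCL does not tend to zero. Theorem 9 gives expected thickness $\varepsilon$ in $O(n^3\log^2(n/\varepsilon))$ expected operations.

## 4 Designing an approximation from an analytic loss-function

We now return to the strategy of RCL, which uses one fit and one matrix inversion, with no further optimization. For their examples, the influence expansion can be continued to every order.

### 4.1 Holomorphic extension of the predictor

**(Hol)** (Res) and (Lip) hold. Moreover, $\psi$ extends holomorphically to the strip $\{|\operatorname{Im}z|<\sigma\}$, on which $\operatorname{Re}\psi'>0$.

This is a complex form of convexity. Appendix E verifies it for the three losses of RCL, whose scale parameter is denoted by $a$. One may take $\sigma=\pi a/4$ for Logcosh, $\sigma=\sqrt3a/2$ for pseudo-Huber, and $\sigma=\pi a/2$ for smoothed pinball.

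Appendix C.1 shows that (Hol) implies $|\psi''|\le2\psi'/\sigma$ on $\mathbb R$, which is self-concordance in the sense of Bach (2010). It also shows that we may take $\beta=2\rho/\sigma$, as we do in this section.

Define

$$G=K/\Lambda,\qquad W=\operatorname{diag}\big(\psi'(Y_1-u_1(0)),\dots,\psi'(Y_n-u_n(0)),0\big),$$

$$\hat h=\max_i\,[(I+GW)^{-1}G]_{ii}.$$

The leverage $\hat h$ is computed from the single fit $g_0$.

**Proposition 10.** Under (Hol), $\hat h\le\omega$, and $u$ extends holomorphically

(a) to the disc $|t|<\sigma/(6\hat h)$, where $|u'|_\infty\le3\hat h$;

(b) to the strip $|\operatorname{Im}t|<\sigma/\omega$, where $|u'|_\infty\le\omega$.

The proof is in Appendix C.2. RCL bound the inverse Hessians and the third derivative separately, which produces $\lambda^{-3}$. Here the positivity of $\operatorname{Re}\psi'$ controls one complex inverse Hessian. Cauchy's inequalities then control all orders at once.

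### 4.2 Influence functions of higher order

Let $\chi(w)=\sum_j\chi_jw^j$ be one of the maps

$$\chi(w)=w\qquad\text{or}\qquad\chi(w)=\frac{4\sigma}{\pi\omega}\operatorname{artanh}w.$$

The second sends the unit disc onto the strip of Proposition 10(b). Re-expansion through such a map is a classical device of analytic continuation.

The optimality condition for $g_t$ reads

$$u=G\,\big(\psi(Y_1-u_1),\dots,\psi(Y_n-u_n),\,t\big)^\top.\tag{4}$$

Write $u(\chi(w))=\sum_jv_jw^j$, so that $v_0=u(0)$. Identifying coefficients in (4) gives

$$v_j=(I+GW)^{-1}G\,(\pi_j+\chi_je_N),\qquad j\ge1.\tag{5}$$

Here $e_N$ is the last basis vector and $\pi_{j,N}=0$. For $i\le n$, $\pi_{j,i}$ is the coefficient of $w^j$ in $\psi(Y_i-\sum_{l<j}v_{l,i}w^l)$.

Recursions that reuse one inverse in this way underlie the higher-order infinitesimal jackknife of Giordano et al. (2019). Their bounds depend on the dimension and require a small perturbation. For the three examples, computing $v_1,\dots,v_m$ costs $O(n^3+mn^2+m^2n)$ operations (Appendix E).

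**Definition 11.** Let $\tilde u(t)=\sum_{j\le m}v_j\,\chi^{-1}(t)^j$, and let $\delta,\vartheta>0$ be given. For each $y$, bisection on $y-u_N(0)+[-\rho\omega-\delta,\rho\omega+\delta]$ provides a point $\tilde r$ within $\delta$ of a solution of $r+\tilde u_N(\psi(r))=y$. Set

$$\widetilde\Gamma(y)=|\tilde r|-\big(k\text{-th smallest of }|Y_i-\tilde u_i(\psi(\tilde r))|,\ i\le n\big).$$

The *regions of order $m$* are given by (1), with $\tau=(3+2\vartheta)\delta$.

As in RCL, these regions are specified by a membership test. One test costs $O(mn+m\log(2+\rho\omega/\delta))$ operations.

### 4.3 Quality of the approximate regions

**Theorem 12.** Assume (Hol) and $\hat\nu:=6\rho\hat h/\sigma\le1/2$. Take $\chi(w)=w$, $\delta=\sigma\hat\nu^{m+1}/(m+1)$ and $\vartheta=1/2$. For every $m\ge1$, the regions of order $m$ form an enclosure with $\Delta\le96\delta$. In particular, if $\lambda N\ge6\rho\kappa^2/\sigma$, then for every data set

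$$\mathrm{THK}\le\frac{96\sigma}{m+1}\Big(\frac{3\rho\kappa^2}{\sigma\lambda(n+1)}\Big)^{m+1}.$$

Appendix C.3 contains the proof. Already for $m=1$, the rate $\lambda^{-3}n^{-2}$ becomes $\lambda^{-2}n^{-2}$. For $\lambda\propto n^{-1/2}$, this replaces $n^{-1/2}$ by $n^{-1}$, and order $m$ gives $n^{-(m+1)/2}$.

The leverage can be small even when $\lambda n\to0$. For instance, suppose that $\mathcal H$ is finite-dimensional and $\sum_iW_{ii}K_{X_i}\otimes K_{X_i}\succeq\mu n\,\mathrm{Id}$. Then $\hat h\le\kappa^2/(\mu n)$ for every $\lambda$.

The second choice of $\chi$ needs no smallness condition.

**Theorem 13.** Assume (Hol), and let $\lambda>0$ be arbitrary. Put $\nu=\rho\omega/\sigma$ and $\zeta=\tanh(\pi\nu/4)<1$. Take the second map $\chi$, with

$$\delta=\frac{4\sigma}\pi\,\frac{\zeta^{m+1}}{1-\zeta},\qquad\vartheta=2\nu .$$

For every $m\ge1$, the regions of order $m$ form an enclosure, and the following bounds hold.

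(a) For each $\nu_0>0$, there are $C,c>0$ depending only on $\nu_0$ such that $\Delta\le C\sigma ne^{-cm}$ for every data set, whenever $\nu\le\nu_0$.

(b) Under (Dens), $\mathbb E\,\Delta\le2(3+4\nu)A\delta$, with $A$ as in Theorem 9.

The proof is in Appendix C.4. Taking $m=n$, the three examples admit worst-case thickness $e^{-\Omega(n)}$ at the cost of the method of RCL. This holds whenever $\lambda n$ is bounded below by a positive constant, however small.

## 5 Lower bounds and practical considerations

This section shows that the threshold and the quadratic cost in Theorem 7 reflect real obstacles. Both statements are proved in Appendix D.

### 5.1 Sharpness of the threshold

**Proposition 14.** Let $\rho,\beta>0$ and $\lambda N\le\kappa^2\beta/2$. There is a $C^\infty$ residual loss satisfying (Conv), (LipD) and (Lip), with third derivative $O(\beta^2/\rho)$, that has the following property. For all sufficiently small $\eta>0$, there are two data sets such that:

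- their inputs and all their predictors $f_y$ coincide;
- their outputs, and hence their scores, differ by at most $\eta$;
- an interval of length $\rho\kappa^2/(2\lambda N)$ lies in one full-conformal region and is disjoint from the other.

Thus a region that must remain valid under score errors of size $\eta$ has worst-case thickness at least $\rho\kappa^2/(2\lambda N)$, however small $\eta$ is. For such methods, the second bound of RCL is sharp on their class of losses. Some further assumption, such as (Dens) or (Hol), is needed to improve it.

### 5.2 Necessity of a quadratic cost

**Proposition 15.** Let $n\ge4$, $\alpha\le1/2$ and $\lambda>0$, and use the Huber loss with constants $\rho,\beta$. Consider a deterministic procedure that accesses the kernel only through entries of $K$ and always returns a superset of $\widehat C$. If it reads at most $n^2/16$ entries, its thickness is at least $\rho\kappa^2/(4\lambda N)$ on some instance.

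Any such procedure with worst-case thickness $o((\lambda n)^{-1})$ therefore needs $\Omega(n^2)$ operations. When $\lambda n\to\infty$, Theorem 7 reaches every polynomial accuracy within a factor $O(\log n)$ of this cost.

### 5.3 Choice of method and limitations

Theorem 7 applies to the widest class of losses and returns explicit intervals. The expansions of Section 4 serve all levels $\alpha$ at once, and their base fit does not depend on the test input.

All results assume exact arithmetic, and we report no experiments. The constants in Theorem 13(a) are very poor, so that statement is mainly qualitative. We do not improve the bound of RCL for non-residual losses with $\lambda N\le\kappa^2\beta_1$.

## Appendix A. General case

**Proof of Lemma 2.** All objectives are continuous and $\Lambda$-strongly convex, so their minimizers exist and are unique.

(a) Put $v=f_{y'}(X_N)$. Then $\nabla P_y(f_{y'})=(\partial_2\ell(y,v)-\partial_2\ell(y',v))K_{X_N}$. Strong convexity gives $\Lambda\|f_y-f_{y'}\|_{\mathcal H}\le\|\nabla P_y(f_{y'})\|_{\mathcal H}$. Both bounds follow.

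(b) The objective defining $g_0$ has gradient $tK_{X_N}$ at $g_t$. Hence

$$\Lambda\|g_t-g_{t'}\|_{\mathcal H}^2\le(t-t')(u_N(t)-u_N(t')).$$

So $u_N$ is nondecreasing and each $u_i$ is $\omega$-Lipschitz. Since $\psi$ is nondecreasing and $\beta$-Lipschitz, the claim on $\mathsf y$ follows. Finally, $\nabla P_y(g_t)=(t-\psi(y-u_N(t)))K_{X_N}$, which vanishes for $t=\psi(r)$ and $y=\mathsf y(r)$.

(c) For each $r$, there is $j$ with $\Gamma(\mathsf y(r))=|r|-|R_j(r)|$. The modulus of this difference is $\min_{e=\pm1}|R_j(r)-er|$. Conclude with a union bound and the Lipschitz constant of $\mathsf y$. ∎

**Proof of Proposition 3.** The maps $T_\pm$ are $2$-Lipschitz for $|\cdot|_\infty$, so Lemma 2(a) gives the first claim.

For the second, increase $r$ by $x>0$. Then $u_N(\psi(r))$ increases by some $x'\in[0,\vartheta x]$, and $\mathsf y(r)$ increases by $x+x'$. Meanwhile $T_\pm$ changes by at most $x'+\vartheta x$. As $\vartheta\le1$, the ratio $(x'+\vartheta x)/(x'+x)$ is largest at $x'=\vartheta x$, where it equals $2\vartheta/(1+\vartheta)$.

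For the last claim, note that $\Gamma(y)=\max\{y-T_+(f_y),\,T_-(f_y)-y\}$. Both maps $y\mapsto y-T_\pm(f_y)$ have difference quotients at least $1-q$. This identifies $\widehat C$. It also shows that each of them has modulus at most $\varepsilon$ on a set of length at most $2\varepsilon/(1-q)$. ∎

## Appendix B. Smooth loss-functions

### B.1 Proof of Lemma 5

Completing the square gives, for every $f$,

$$P_y(f)-\underline P_S=\frac\Lambda2\|f-f_S\|_{\mathcal H}^2+\sum_i\gamma_i(f(X_i)).\tag{6}$$

Each $\gamma_i$ is nonnegative and has a $\beta_2$-Lipschitz derivative. Therefore $(\gamma_i')^2\le2\beta_2\gamma_i$.

(a) Apply (6) with $f=f_y$, and then with $f=f_S$.

(b) Let $\gamma$ and $\gamma'$ be the selected slack and its derivative at $f_S(X_i)$. The step adds $s[\gamma+\gamma'(f(X_i)-f_S(X_i))]$ to the function $\underline P_S+\frac\Lambda2\|f-f_S\|_{\mathcal H}^2$. Its minimum therefore increases by

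$$s\gamma-\frac{s^2\gamma'^2K_{ii}}{2\Lambda}\ge s\gamma(1-s\theta_2)\ge\frac{s\gamma}2 .$$

By (a) and the greedy choice, $\gamma\ge(\min P_y-\underline P_S)/N$. So each step multiplies $d^2$ by at most $1-s/(2N)$.

(c) Put $v=f_S(X_N)$ and $v^*=f_y(X_N)$. The new coefficient is $b_N'=-\partial_2\ell(y',v)$, so

$$b_N'-b_N=\partial_2\ell(y,v^*)-\partial_2\ell(y',v)-\gamma_N'(v^*).$$

By (6), $\kappa\|f_y-f_S\|_{\mathcal H}\le d$ and $2\omega\sum_i\gamma_i(f_y(X_i))\le d^2$. Consequently

$$\omega|b_N'-b_N|\le\theta_1|y-y'|+(\theta_2+\sqrt{\theta_2})\,d.$$

The new $N$-th slack at $v^*$ is at most $\beta_2(v-v^*)^2/2$. Now use $\min P_{y'}\le P_{y'}(f_y)$ and apply (6) to the new state:

$$d'^2\le(d+\omega|b_N'-b_N|)^2+d^2+\theta_2d^2.\tag{7}$$

Thus $d'\le(2+\theta_2+2\sqrt{\theta_2})d+\theta_1|y-y'|$. Conclude with $2\sqrt{\theta_2}\le1+\theta_2$.

(d) Optimality gives $f_S=f_y$, and the slacks vanish at its values. Hence $d=0$. Apply (7) with $|b_N'-b_N|\le2\rho$. ∎

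### B.2 Proof of Theorem 7

Fix a sign and omit it from the iterates. Let $y_*$ be the corresponding fixed point, and let $d_j$ be the value of $d$ for $(S_j,y_j)$. We prove by induction that

$$|y_j-y_*|\le B\bar q^j,\qquad d_j\le\frac{1-q}4B\bar q^j.\tag{8}$$

*Initialization.* For the first start, $|y_0-y_*|\le2|f_z-f_{y_*}|_\infty\le4\rho\omega$, and Lemma 5(d) gives $d_0\le2\rho\omega$. For the second start, $d_0\le\bar d$, and the contraction property gives

$$(1-q)|y_*|\le|T(f_0)|\le|f_S(X_N)|+Q(f_S)+2\bar d.$$

In both cases (8) holds for $j=0$.

*Induction.* If (8) holds at $j$, then

$$|y_{j+1}-y_*|\le|T(f_{S_j})-T(f_{y_j})|+|T(f_{y_j})-y_*|\le2d_j+qB\bar q^j\le B\bar q^{j+1}.$$

In particular $|y_{j+1}-y_j|\le2B\bar q^j$. Since $\theta_1<1$, Lemma 5(c) bounds $d$ after relabelling by $(3+\theta_2)B\bar q^j$. The $p$ greedy steps reduce this to at most $(1-q)B\bar q^j/8$. As $\bar q\ge1/2$, (8) holds at $j+1$.

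By Proposition 3 and (8), the output is an enclosure. Its gap is covered by two intervals of length $2B\bar q^m$, even if $C^{\rm lo}$ is empty. Setting up the states costs $O(n^2)$, and each of the $2m$ rounds costs $O(np)$. ∎

### B.3 Proof of Theorem 9

*The margin.* Fix $j\le n$. Condition on all inputs and on the training outputs other than $Y_j$. Let $p_j\le\bar p$ be the conditional density of $Y_j$. Let $U(t,t')$ be the value at $X_j$ of the minimizer of

$$\sum_{i\le n,\ i\ne j}\varphi(Y_i-f(X_i))-tf(X_N)-t'f(X_j)+\frac\Lambda2\|f\|_{\mathcal H}^2.$$

This function does not depend on $Y_j$. The proof of Lemma 2(b) shows that it is $\omega$-Lipschitz in each argument. It also shows that $x\mapsto x+U(t,\psi(x))$ has difference quotients in $[1,1+\theta]$, and that

$$R_j(r)=x\iff Y_j=x+U(\psi(r),\psi(x)).$$

Fix $e=\pm1$. A change of variables and Tonelli's theorem give, conditionally,

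$$\mathbb E\,\mathcal V\{r:|R_j(r)-er|\le\varepsilon\}\le(1+\theta)\int_{-\varepsilon}^{\varepsilon}\int_{\mathbb R}p_j(c_s(r))\,dr\,ds,$$

where $c_s(r)=er+s+b_s(r)$ and $b_s(r)=U(\psi(r),\psi(er+s))$.

Since $\psi$ is monotone and bounded by $\rho$, the Lipschitz function $b_s$ has total variation at most $4\rho\omega$. Moreover $1=e(c_s'-b_s')$ almost everywhere. On any bounded interval,

$$\int p_j(c_s)\,dr=e\int p_j(c_s)c_s'\,dr-e\int p_j(c_s)b_s'\,dr\le1+4\bar p\rho\omega,$$

because $\int p_j(c_s)c_s'\,dr$ is an increment of a distribution function. The same bound holds on $\mathbb R$ by monotone convergence. Lemma 2(c) now gives (3).

*The procedure.* By Lemma 5(b) and (d), a state at level $l$ has $d\le s_l/4$. The function $\Gamma$ is $(1+2\theta)$-Lipschitz. Hence, throughout the cell,

$$|\Gamma-\widetilde\Gamma|\le\frac{s_l}2+(1+2\theta)\frac{s_l}2=(1+\theta)s_l.$$

All decisions are therefore correct, and undecided cells lie in $\{|\Gamma|\le2(1+\theta)s_l\}$. At $l=m$, (3) gives the bound on $\mathbb E\Delta$.

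Within each initial cell, the undecided cells of a given level have disjoint interiors. By (3), their expected number is at most $2(1+\theta)A$. There are $m+1$ levels, and each cell costs $O((1+\theta)mn^2)$ operations. ∎

## Appendix C. Analytic loss-functions

### C.1 Preliminary properties

We use the classical Carathéodory inequalities. If $F$ is holomorphic on the unit disc, with $\operatorname{Re}F>0$ and $F(0)=1$, then $|F'(0)|\le2$ and

$$\frac{1-|w|}{1+|w|}\le\operatorname{Re}F(w)\le|F(w)|\le\frac{1+|w|}{1-|w|}.$$

Apply them to $F(w)=\psi'(r+\sigma w)/\psi'(r)$, with $r$ real. They give $|\psi''(r)|\le2\psi'(r)/\sigma$ and

$$\operatorname{Re}\psi'(r+z)\ge\psi'(r)/3,\qquad|\psi'(r+z)|\le3\psi'(r)\qquad(|z|\le\sigma/2).\tag{9}$$

The bound on $\psi''$ implies $\psi'(r+x)\ge\psi'(r)e^{-2|x|/\sigma}$ for real $x$. Integrating yields $\sigma\psi'(r)\le2\rho$. So $\beta=2\rho/\sigma$ is admissible.

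We also use Cauchy's existence theorem (see Hille, 1976). Let $V$ be a holomorphic vector field on the polydisc $\{|v-v_0|_\infty<b\}\subset\mathbb C^N$, with $|V|_\infty\le h$. Then the equation $v'=V(v)$, $v(t_0)=v_0$, has a holomorphic solution on $|t-t_0|<b/h$, with values in that polydisc. The solution is the locally uniform limit of the Picard iterates.

### C.2 Proof of Proposition 10

*A bound on complex inverses.* Write $G=FF^\top$, with $F$ real, and let $F_i$ be the rows of $F$. For a real diagonal matrix $D_0\succeq0$, put

$$H_0=I+F^\top D_0F,\qquad h(D_0)=\max_iF_iH_0^{-1}F_i^\top.$$

Since $(I+GD_0)^{-1}G=FH_0^{-1}F^\top$, we have $\hat h=h(W)\le h(0)\le\omega$ and $h(W/3)\le3\hat h$.

Let $D$ be complex diagonal with $\operatorname{Re}D\succeq D_0$, and put $H=I+F^\top DF$. Then $\operatorname{Re}(x^*Hx)\ge x^*H_0x$ for all complex $x$. So $H$ is invertible, and so is $I+GD$, which has the same determinant.

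Take $x=H^{-1}F_N^\top$. The Cauchy–Schwarz inequality gives

$$x^*H_0x\le\operatorname{Re}(x^*F_N^\top)\le\sqrt{h(D_0)}\,\sqrt{x^*H_0x}.$$

Hence $x^*H_0x\le h(D_0)$. A second application gives $|F_ix|\le h(D_0)$ for every $i$, that is,

$$|(I+GD)^{-1}Ge_N|_\infty\le h(D_0).\tag{10}$$

*Local extension.* Fix a real $t_0$ and $b\le\sigma$. On the polydisc $|v-u(t_0)|_\infty<b$, define

$$D(v)=\operatorname{diag}(\psi'(Y_1-v_1),\dots,\psi'(Y_n-v_n),0).$$

Suppose that $\operatorname{Re}D(v)\succeq D_0$ there. By (10), the field $V(v)=(I+GD(v))^{-1}Ge_N$ is holomorphic and bounded by $h(D_0)$. Cauchy's theorem provides a solution $v(t)$ on $|t-t_0|<b/h(D_0)$, with $v(t_0)=u(t_0)$.

Along this solution, the difference between the two sides of (4) has derivative $(I+GD(v))v'-Ge_N=0$. Hence $v(t)$ solves (4). It is real for real $t$, since the Picard iterates are. For a real solution $v$ of (4), the function

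$$\Lambda^{-1}\Big(\sum_{i\le n}\psi(Y_i-v_i)K_{X_i}+tK_{X_N}\Big)$$

takes the values $v_i$ and satisfies the optimality condition of $g_t$. Thus $v(t)=u(t)$ for real $t$.

*Conclusion.* For (a), take $t_0=0$, $b=\sigma/2$ and $D_0=W/3$, as (9) permits. For (b), take $b=\sigma$, $D_0=0$ and every real $t_0$. The discs of radius $\sigma/\omega$ cover the strip. The extensions agree on overlaps, because each nonempty overlap is connected and contains a real interval. ∎

### C.3 Proof of Theorem 12

*Validity of Definition 11.* Suppose that

$$\sup_{t\in[-\rho,\rho]}|\tilde u(t)-u(t)|_\infty\le\delta\quad\text{and every }u_i\circ\psi\text{ is }\vartheta\text{-Lipschitz}.\tag{11}$$

Since $|\tilde u_N(\psi(r))-u_N(0)|\le\rho\omega+\delta$, the bisection interval brackets a solution. Any solution $r'$ satisfies $|\mathsf y(r')-y|\le\delta$. By Lemma 2(b), $|\tilde r-\mathsf y^{-1}(y)|\le2\delta$.

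The test score therefore has error at most $2\delta$, and each training score has error at most $\delta+2\vartheta\delta$. So $|\widetilde\Gamma-\Gamma|\le\tau$, and (1) applies.

*The expansion.* The disc of Proposition 10(a) has radius $\rho/\hat\nu\ge2\rho$. Cauchy's inequalities for $u'$ give

$$|v_j|_\infty\rho^j\le\frac{3\hat h\rho\,\hat\nu^{j-1}}j=\frac{\sigma\hat\nu^j}{2j}.$$

Summing over $j>m$ proves the first part of (11). The second part follows from $3\hat h\beta=\hat\nu\le1/2$.

Proposition 3 applies with $q=2/3$. As $\tau=4\delta$, we obtain $\Delta\le M(8\delta)\le96\delta$. The last claim follows from $\hat h\le\omega$. ∎

### C.4 Proof of Theorem 13

We need a sublevel estimate of Cartan type (see Levin, 1996), for which we include a proof.

**Lemma 16.** Let $0<s\le L$ and $c\in\mathbb R$. Let $F_0$ be holomorphic on $|\operatorname{Im}z|<s$, real on $\mathbb R$, and bounded in modulus by $L$. Put $F(z)=z-c+F_0(z)$ and $J=2e^{3\pi L/s}$. The set $\{r\in\mathbb R:|F(r)|\le\varepsilon\}$ has measure at most $2(L+\varepsilon)$. If $0<\varepsilon\le L$, its measure is at most $19sJ^2(\varepsilon/L)^{1/J}$.

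*Proof.* The set lies in $|r-c|\le L+\varepsilon$, which gives the first bound. For the second, define on the unit disc

$$\phi(x)=\frac{F(z)}{F(z)-4iL},\qquad z=c+4L+\frac{4s}\pi\operatorname{artanh}x .$$

Since $|\operatorname{Im}F|<2L$, we have $|\phi|<1$. Since $F(c+4L)\ge3L$, we have $|\phi(0)|\ge3/5>e^{-1}$. Points of the sublevel set correspond to real $x$ with

$$|x|\le\tanh\frac{3\pi L}{2s}\le1-\frac2J,\qquad|\phi(x)|\le\frac\varepsilon{4L}.$$

Let $x_1,\dots,x_p$ be the zeros of $\phi$ in $|x|\le1-1/J$, with multiplicity. Write

$$\phi(x)=\phi_1(x)\prod_{l\le p}\frac{x-x_l}{1-\bar x_lx}.$$

The maximum principle gives $|\phi_1|\le1$. Evaluating at zero gives $e^{-1}\le(1-1/J)^p$, so $p\le J$.

The function $-\log|\phi_1|$ is nonnegative and harmonic on $|x|<1-1/J$, and it is at most $1$ at zero. By Harnack's inequality, it is at most $2J$ on $|x|\le1-2/J$.

Put $\eta=e^2(\varepsilon/L)^{1/J}$, and suppose that $\eta\le1$. If $|x|\le1-2/J$ and $x$ is at distance at least $2\eta$ from every $x_l$, then $|\phi(x)|\ge e^{-2J}\eta^J=\varepsilon/L$. Hence the sublevel set has $x$-measure at most $4J\eta$. This bound is trivial when $\eta>1$.

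Finally, $dz/dx\le2sJ/\pi$ on the relevant range, and $8e^2/\pi<19$. ∎

*Proof of the theorem.* By Proposition 10(b), $(1-w^2)(u\circ\chi)'(w)$ is bounded by $4\sigma/\pi$ on the unit disc, and so are its Taylor coefficients. The vector $jv_j$ is a sum of at most $j$ of these coefficients. Hence $|v_j|_\infty\le4\sigma/\pi$ for $j\ge1$.

For $t\in[-\rho,\rho]$, we have $|\chi^{-1}(t)|\le\zeta$. Also $\theta=2\nu$. So (11) holds, and the regions form an enclosure with $\Delta\le M(2\tau)$. Part (b) follows from (3).

For (a), take $s=\sigma/(6(1+\nu_0))$ and $L=\sigma(1+\nu_0)$. On $|\operatorname{Im}z|<s$, inequality (9) gives

$$|\psi(z)-\psi(\operatorname{Re}z)|\le3\beta s=\frac\rho{1+\nu_0}<\frac\sigma\omega.$$

Therefore $u_j(\psi(z))-u_j(0)$ is holomorphic on this strip, with modulus at most $\omega|\psi(z)|\le L$. Lemma 16 applies to each function $z\pm R_j(z)$, with $J=2\exp(18\pi(1+\nu_0)^2)$. By Lemma 2(c),

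$$M(\varepsilon)\le38n(1+2\nu_0)\,sJ^2(\varepsilon/L)^{1/J}\qquad(0<\varepsilon\le L).$$

Moreover $2\tau\le C_0\sigma\tanh(\pi\nu_0/4)^m$, where $C_0$ depends only on $\nu_0$. This proves (a) when $2\tau\le L$. Otherwise $m$ is bounded in terms of $\nu_0$, and the first bound of Lemma 16 suffices. ∎

## Appendix D. Lower bounds

**Proof of Proposition 14.** Fix a $C^\infty$ function $\Psi$ with $\Psi(0)=0$ and $0\le\Psi'\le1$. Require that $\Psi'=1$ on $[1/4,3/4]$ and $\Psi'=0$ outside $[0,1]$. Set $\psi(r)=\rho\Psi(r/(\rho\omega))$. Since $\beta\omega\ge1$,

$$0\le\psi\le\rho,\qquad0\le\psi'\le\beta,\qquad|\psi''|\le\|\Psi''\|_\infty\beta^2/\rho .$$

Take the constant kernel $\kappa^2$ and outputs $Y_i=-b<0$. For $t\ge0$, the constant function $\omega t$ has negative training residuals, so it solves (4). Thus $g_t=\omega t$ for every $b>0$. By Lemma 2(b), the predictors $f_y$ do not depend on $b$, and

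$$\Gamma(\mathsf y(r))=|r|-b-\omega\psi(r).$$

On $I=[\rho\omega/4,3\rho\omega/4]$, we have $\omega\psi(r)=r-b_0$, where $b_0=\rho\omega(1/4-\Psi(1/4))>0$. So $\mathsf y(I)$ has length $\rho\omega$, and $\Gamma=b_0-b$ on it. The two data sets correspond to $b=b_0$ and $b=b_0-\eta$, with $\eta<b_0$. ∎

**Proof of Proposition 15.** Here $\psi(r)=\max(-\rho,\min(\beta r,\rho))$. Run the procedure on distinct inputs, with $K=\kappa^2I$ and $Y_i=\rho/\beta+\rho\omega$.

Join two distinct training indices when neither of their two entries has been read. Let $E$ be the adjacency matrix of this graph, with the index $N$ isolated, and let $\deg_i$ be its degrees. The matrix $K'=\kappa^2(I-E/n)$ is positive definite with diagonal $\kappa^2$. It is therefore an admissible Gram matrix, and the procedure returns the same set for $K$ and $K'$.

For both matrices, (4) is solved with $\psi=\rho$ at all training residuals and with $u_N(t)=\omega t$. These residuals equal $\rho/\beta$ for $K$, and $\rho/\beta+\rho\omega\deg_i/n$ for $K'$. In each case $Q$ does not depend on $y$, and $\widehat C=[-Q-\rho\omega,\ Q+\rho\omega]$.

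Fewer than $n/4$ indices belong to more than $n/2$ pairs that were read. Every other training index has $\deg_i\ge n/2-1\ge n/4$. Since $k\ge N/2$, passing from $K$ to $K'$ increases $Q$ by at least $\rho\omega/4$. The returned set contains the region for $K'$, so its thickness for $K$ is at least $\rho\omega/2$. ∎

## Appendix E. Examples of loss-functions

*Logcosh.* Here $\psi(z)=\tanh(z/a)$ and $\rho=1$. For $|y|<\pi/2$,

$$|\arg\cosh(x+iy)|=|\arctan(\tanh x\tan y)|\le|y|.$$

Hence $\cosh^{-2}(x+iy)$ has positive real part for $|y|<\pi/4$. This gives $\sigma=\pi a/4$.

*Smoothed pinball.* At quantile level $\tau_0\in(0,1)$, we have $\psi(z)=\tau_0-\frac12+\frac12\tanh(z/(2a))$. Thus $\rho=\max(\tau_0,1-\tau_0)$ and $\sigma=\pi a/2$.

*Pseudo-Huber.* Here $\psi(z)=z(1+z^2/a^2)^{-1/2}$, so $\psi'(z)=(1+z^2/a^2)^{-3/2}$ and $\rho=a$. For $|y|<1$,

$$|\arg(1+(x+iy)^2)|=\arctan\frac{2|xy|}{1-y^2+x^2}\le\arcsin|y|.$$

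This is below $\pi/3$ when $|y|<\sqrt3/2$, which gives $\sigma=\sqrt3a/2$.

*Cost of recursion (5).* Let $z(w)$ be a power series. The series $h=\tanh z$ satisfies $h'=(1-h^2)z'$. The series $h=(1+z^2)^{-1/2}$ satisfies $(1+z^2)h'=-zz'h$. With intermediate products stored, these identities give the $j$-th coefficient in $O(j)$ operations. After one inversion, order $j$ of (5) therefore costs $O(n^2+jn)$.

## References

- F. Bach (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*.
- F. Bachoc, T. Cesari and S. Gerchinovitz (2021). The sample complexity of level set approximation. *AISTATS*.
- A. Bhattacharyya, B. Zhang and R. F. Barber (2026). Approximating full conformal prediction: distribution free guarantees via the tournament correction. arXiv:2605.29200.
- O. Bousquet and A. Elisseeff (2002). Stability and generalization. *JMLR*.
- E. Burnaev and I. Nazarov (2016). Conformalized kernel ridge regression. *ICMLA*.
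- C. Dünner, T. Parnell and M. Jaggi (2017). Efficient use of limited-memory accelerators for linear learning on heterogeneous systems. *NeurIPS*.
- I. Gibbs, J. Cherian and E. Candès (2025). Conformal prediction with conditional guarantees. *JRSS B*.
- R. Giordano, M. I. Jordan and T. Broderick (2019). A higher-order Swiss Army infinitesimal jackknife. arXiv:1907.12116.
- E. Hille (1976). *Ordinary Differential Equations in the Complex Domain*. Wiley.
- K. Lee and Y. Zhang (2025). Leave-one-out stable conformal prediction. arXiv:2504.12189.
- J. Lei (2019). Fast exact conformalization of the Lasso using piecewise linear homotopy. *Biometrika*.
- B. Ya. Levin (1996). *Lectures on Entire Functions*. AMS.
- J. Mairal (2015). Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM Journal on Optimization*.
- J. Abad Martinez, U. Bhatt, A. Weller and G. Cherubin (2023). Approximating full conformal prediction at scale via influence functions. *AAAI*.
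- E. Ndiaye (2022). Stable conformal prediction sets. *ICML*.
- E. Ndiaye and I. Takeuchi (2019). Computing full conformal prediction set with approximate homotopy. *NeurIPS*.
- E. Ndiaye and I. Takeuchi (2023). Root-finding approaches for computing conformal prediction set. *Machine Learning*.
- I. Nouretdinov, T. Melluish and V. Vovk (2001). Ridge regression confidence machine. *ICML*.
- D. L. Razafindrakoto, A. Celisse and J. Lacaille (2026a). Approximate full-conformal prediction in an RKHS. arXiv:2601.13102.
- D. L. Razafindrakoto, A. Celisse and J. Lacaille (2026b). Approximate full-conformal multi-task regression with reproducing kernels. arXiv:2607.00645.
- S. Shalev-Shwartz and T. Zhang (2013). Stochastic dual coordinate ascent methods for regularized loss minimization. *JMLR*.
- D. Tailor, A. Correia, E. Nalisnick and C. Louizos (2025). Approximating full conformal prediction for neural network regression with Gauss-Newton influence. *ICLR*.
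- V. Vovk, A. Gammerman and G. Shafer (2005). *Algorithmic Learning in a Random World*. Springer.
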